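# A Short Proof of the General Convergence Theorem for the Decomposition Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decomposition method solves a large optimization problem by repeatedly optimizing over a few variables. For convex quadratic programs, List and Simon showed that all its limit points are optimal whenever the working sets are selected by a "sparse witness of suboptimality". In this paper, we derive their theorem from one remark about intervals and two chains of inequalities. The main part of the original proof, which shows that consecutive iterates approach each other, is not needed. The definiteness assumption on which that part rests disappears with it, and the theorem holds for every continuous convex cost function.

## 1 Introduction

Training a support vector machine (SVM) amounts to minimizing a convex quadratic function subject to linear equations and bounds on the variables.

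*Example 1.* With a slack variable $\xi$, the $\nu$-SVM leads to the problem

$$\min_{x,\xi}\ \tfrac12 x^\top Qx \quad\text{s.t.}\quad y^\top x=0,\quad \sum_{i=1}^m x_i-\xi=\nu,\quad 0\le x_i\le \tfrac1m,\quad 0\le\xi\le 1,$$

where $Q$ is positive semi-definite and $y\in\{-1,1\}^m$.

Since $Q$ tends to be large and dense, such problems are commonly solved by decomposition. Each iteration selects a working set $I$ of at most $q$ variables and optimizes over these alone. List and Simon [6, Theorem 1] identified three abstract conditions on the selection rule under which every limit point is optimal. They assumed that all principal submatrices of the Hessian of order at most $q$ are positive definite. This excludes Example 1 as written, because $\xi$ does not occur in the cost.

We briefly review the earlier arguments. The proof in [6] first bounds the cost reduction from an iterate $x^s$ to its successor from below by a multiple of $\|x^{s+1}-x^s\|^2$. This step, which generalizes a lemma of Lin [3], uses a Taylor expansion, a first-order optimality condition and an eigenvalue estimate. The proof then deduces that the successors of a convergent subsequence have the same limit, and concludes with an $\epsilon/3$ argument. We know of no simpler published proof of the abstract theorem. One could trade the eigenvalue estimate for uniqueness of the subproblem solutions, as in the classical analysis of block coordinate descent [1, Section 2.7], but the limit of the successors would still have to be identified. Convergence without definiteness is known for particular selection rules [2, 4, 5, 8] and for "rate certifying" working sets [7]. These results exploit properties of the rule that are not among the three abstract conditions.

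We close with the main difference between our proof and that of [6]: we use the *cost* of $x^{s+1}$ but never its *position*. If some step is feasible at the limit point, then half of this step is feasible at all nearby iterates, and the method does at least as well as the half step. Hence no step within a recurring working set can improve the limit point.

The ingredients of this idea are known. Passing to the limit along a monotone sequence of costs is the pattern of Zangwill's convergence theory [11]. Chang, Hsu and Lin [2] compare the next iterate with a trial point. The persistence of feasible directions near a point of a polyhedron is a standard fact, applied to decomposition algorithms with one equality constraint in [5, 8]. A related translation of segments is used by Werner and Průša [10, Lemma 5 and Theorem 6]. Our contribution is the observation that this persistence replaces all the estimates in the proof of the general theorem.

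## 2 Definitions and Notations

### 2.1 The Problem and its Subproblems

Let $A\in\mathbb R^{k\times m}$, $b\in\mathbb R^k$ and $l,r\in\mathbb R^m$. We consider the problem $\mathcal P$ of minimizing $f$ over the non-empty compact convex set

$$R=\{x\in\mathbb R^m \mid Ax=b,\ l\le x\le r\}.$$

We assume only that $f$ is convex and continuous on $R$. This includes the cost functions $f(x)=\frac12x^\top Qx+w^\top x$ treated in [6].

For $I\subseteq\{1,\dots,m\}$ and $x\in R$, let

$$R(I,x)=\{z\in R\mid z_j=x_j\text{ for all }j\notin I\}.$$

We call $x$ *$I$-optimal* if it minimizes $f$ over $R(I,x)$. In the notation of [6], this says that $x_I$ is an optimal solution for the subproblem $\mathcal P_{I,x_J}$. A *working set* is a set $I$ with $|I|\le q$, where $q$ is fixed.

### 2.2 The Decomposition Method

Following [6], a family of functions $C_I:R\to[0,\infty)$, one for each working set $I$, is called a *$q$-sparse witness of suboptimality* if it has these properties:

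**(C1)** Every $C_I$ is continuous.

**(C2)** $C_I(x)=0$ whenever $x$ is $I$-optimal.

**(C3)** If $C_I(x)=0$ for all working sets $I$, then $x$ is optimal for $\mathcal P$.

The decomposition method induced by $(C_I)$ starts from any $x^0\in R$ and performs the following steps for $s=0,1,2,\dots$

1. Select a working set $I^s$ for which $C_{I^s}(x^s)$ is largest. Stop if this value is $0$.
2. Let $x^{s+1}$ be any minimizer of $f$ over $R(I^s,x^s)$.

If the method stops, its last iterate is optimal by (C3). We therefore consider infinite runs.

## 3 Analysis of the Method

This section contains the complete proof of convergence. We first show that a feasible step, once shortened, can also be taken from nearby points. We then apply this fact at a limit point.

### 3.1 Shortened Steps Remain Feasible

**Lemma 1.** *Let $x\in R$, $z\in R(I,x)$ and $d=\theta(z-x)$ with $0<\theta<1$. Then $y+d\in R(I,y)$ for every $y\in R$ sufficiently close to $x$.*

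*Proof.* Since $Ad=\mathbf 0$ and $d$ vanishes outside $I$, only the bounds have to be checked. If $d_i=0$, then $y_i+d_i=y_i\in[l_i,r_i]$. If $d_i\ne0$, then $x_i+d_i$ lies strictly between $x_i$ and $z_i$, hence in the open interval $(l_i,r_i)$. So does $y_i+d_i$ when $y$ is close to $x$. $\square$

### 3.2 The Main Theorem

**Theorem 1.** *Let $(x^s)$ be produced by the decomposition method induced by a $q$-sparse witness of suboptimality. If a subsequence $(x^s)_{s\in S}$ converges to $x^\infty$, then $x^\infty$ is optimal for $\mathcal P$.*

*Proof.* There are finitely many working sets, so after shrinking $S$ we may assume that $I^s=I$ for all $s\in S$. All limits are taken along $S$. Since $R$ is closed, $x^\infty\in R$. Since the cost never increases, every iterate has cost at least $f(x^\infty)$.

Let $z\in R(I,x^\infty)$ and $d=\frac12(z-x^\infty)$. For large $s\in S$, Lemma 1 places $x^s+d$ in $R(I,x^s)$, the set over which $x^{s+1}$ minimizes $f$. Thus $f(x^\infty)\le f(x^{s+1})\le f(x^s+d)$. By continuity and convexity,

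$$f(x^\infty)\ \le\ \lim f(x^s+d)\ =\ f\Big(\frac{x^\infty+z}{2}\Big)\ \le\ \frac{f(x^\infty)+f(z)}{2}. \tag{1}$$

Hence $f(x^\infty)\le f(z)$, that is, $x^\infty$ is $I$-optimal. For every working set $K$, condition (C1), the selection rule and (C2) now give

$$0\ \le\ C_K(x^\infty)\ =\ \lim C_K(x^s)\ \le\ \lim C_I(x^s)\ =\ C_I(x^\infty)\ =\ 0. \tag{2}$$

By (C3), $x^\infty$ is optimal for $\mathcal P$. $\square$

Since $R$ is compact, a convergent subsequence exists. The whole sequence of costs $f(x^s)$ therefore decreases to the optimal value.

## 4 A Sparse Witness for Differentiable Cost Functions

This section is not needed for Theorem 1. Its purpose is to show that the concrete witness of [6, Section 4] also extends beyond quadratic costs.

Let $f$ be convex and continuously differentiable on $\mathbb R^m$. Write $g=\nabla f(x)$ and $[t]_+=\max\{0,t\}$, and let $A_i$ be the $i$-th column of $A$. The witness is

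$$C_I(x)=\inf_{\beta\in\mathbb R^k}\ \sum_{i\in I}\Big((x_i-l_i)\,[g_i-A_i^\top\beta]_+ +(r_i-x_i)\,[A_i^\top\beta-g_i]_+\Big). \tag{3}$$

We use linear programming duality [1, Chapter 5] in the following form. For a compact box $B$ containing $\mathbf 0$, a vector $c$ and a matrix $M$,

$$\max\{c^\top d\mid d\in B,\ Md=\mathbf 0\}=\inf_\beta\ \max_{d\in B}\ (c+M^\top\beta)^\top d .$$

Take $B=\prod_{i\in I}[l_i-x_i,\,r_i-x_i]$, $c=(-g_i)_{i\in I}$ and $M=(A_i)_{i\in I}$. The inner maximum on the right, computed one coordinate at a time, is the sum in (3). We obtain the form of the witness that is used in [7]:

$$C_I(x)=\max_{z\in R(I,x)}\nabla f(x)^\top(x-z). \tag{4}$$

**Lemma 2.** *If $q\ge k+1$, then (3) defines a $q$-sparse witness of suboptimality.*

*Proof.* (C1). By (3), $C_I$ is an infimum of continuous functions and hence upper semi-continuous. For lower semi-continuity at $x$, let $z$ attain the maximum in (4) and let $0<\theta<1$. Lemma 1 gives $C_I(y)\ge\theta\,\nabla f(y)^\top(x-z)$ for all $y\in R$ near $x$. Thus $\liminf_{y\to x}C_I(y)\ge\theta\, C_I(x)$, and we let $\theta\to1$.

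(C2). If $x$ minimizes $f$ over the convex set $R(I,x)$, then $g^\top(z-x)\ge0$ for every $z$ in this set. So the maximum in (4) is $0$.

(C3). We use the support reduction familiar from Carathéodory's theorem (see [9] for a related use). Suppose that $f(z)<f(x)$ for some $z\in R$. By convexity, $d=z-x$ satisfies

$$Ad=\mathbf 0,\qquad g^\top d<0,\qquad d_i\ge0\ \text{ if }x_i=l_i,\qquad d_i\le0\ \text{ if }x_i=r_i. \tag{5}$$

Among all solutions $d$ of (5), choose one whose support $I$ is smallest. If $|I|>k+1$, then the $k+1$ equations $Av=\mathbf 0$, $g^\top v=0$ have a solution $v\ne\mathbf 0$ that vanishes outside $I$. Among the numbers $-d_i/v_i$ with $v_i\neq0$, let $t$ have the least absolute value. Then $|tv_i|\le|d_i|$ for all $i$, so $d+tv$ satisfies (5). It has a smaller support than $d$, a contradiction.

Hence $|I|\le k+1\le q$. By (5), $x+\epsilon d\in R(I,x)$ for small $\epsilon>0$, and (4) gives $C_I(x)\ge-\epsilon\, g^\top d>0$. $\square$

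Theorem 1 and Lemma 2 together yield

**Corollary 1.** *If $f$ is convex and continuously differentiable and $q\ge k+1$, then every limit point of the decomposition method induced by (3) is optimal for $\mathcal P$.*

In particular, Example 1 is covered for $q\ge3$ and every positive semi-definite $Q$.

## 5 Final Remarks and Open Problems

List and Simon asked whether projected gradients could carry their results over to a wider class of cost functions. Theorem 1 and Corollary 1 provide such an extension, without projections.

The original route is not available in this generality, because consecutive iterates need not approach each other. Take $f(x)=x_1^2-x_1x_2+x_2^2$ on $R=[-1,1]^3$ and $q=2$. Put $C_{\{i,3\}}=|\partial f/\partial x_i|$ for $i=1,2$, and $C_I=0$ for all other working sets. This is a witness: the minimum over $x_1$ or over $x_2$ is always attained in $(-1,1)$, and both derivatives vanish only if $x_1=x_2=0$. The method may produce the sequence

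$$(1,\tfrac12,1),\quad(\tfrac14,\tfrac12,-1),\quad(\tfrac14,\tfrac18,1),\quad(\tfrac1{16},\tfrac18,-1),\quad\dots$$

Every step has length at least $2$, yet both limit points $(0,0,\pm1)$ are optimal.

The selection rule enters the proof only through the middle inequality in (2). It therefore suffices that $C_{I^s}(x^s)\ge\alpha\max_K C_K(x^s)$ for some fixed $\alpha>0$.

Like the proof in [6], ours gives no rate of convergence. It would be interesting to know which quantitative versions of (C1)–(C3), weaker than the rate certifying property of [7], still lead to polynomial bounds on the number of iterations.
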